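# The Cost of Decisiveness in Anomalies

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is decisive if it never returns to a language that it has abandoned. This is known to restrict exact language learning. In this paper we ask how many additional anomalies remove the restriction. We find the exact number, at every anomaly level, for explanatory learning from accurate, incomplete, noisy and imperfect texts, and for behaviorally correct learning from accurate texts. The number is always 0 or 1. On accurate texts, decisiveness ceases to restrict explanatory learning once a single anomaly is allowed. On texts with boundedly many omissions, it does not restrict exact learning, but restricts every positive finite level. On noisy and imperfect texts, and for behaviorally correct learning, it restricts every finite level. We also show that no constant number of anomalies suffices if conjectures must be repaired one for one, without access to the text.

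# 1 Introduction

In Gold's model of language acquisition [12], a machine reads the sentences of a language and keeps proposing grammars. It succeeds if it settles on a grammar for that language. Along the way it may give up a theory and later adopt it again, perhaps under another name. Osherson, Stob and Weinstein [15] called a machine *decisive* if this never happens, and asked whether such machines learn less.

They do. Fulk, Jain and Osherson [11, Theorem 23] proved this for behaviorally correct (**TxtBc**) learning. Baliga, Case, Merkle, Stephan and Wiehagen [1] proved it for explanatory (**TxtEx**) learning, where they also showed that allowing one return to each language restores full power. Weaker prohibitions on returning are compared in [5]. Kötzing and Palenta [14] showed that strong decisiveness, which also forbids passing to an equivalent grammar, is more restrictive still. These results concern exactly correct grammars.

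Elsewhere in [11], a different demand on a learner's conjectures is met by tolerating errors. By Theorem 28 of that paper, the final grammars of a vacillating learner can be made to generate the *same* language at the cost of boundedly many further anomalies (see also [2]). Decisiveness asks that grammars generate *different* languages. How many anomalies does that cost? And does the cost depend on whether the text is noisy or incomplete, the two defects compared in [11]?

Let $\mathbf I^a$ be a criterion allowing $a$ anomalies, and let $\mathbf{Dec\,I}^a$ be its restriction to decisive machines. The *cost of decisiveness* is the least $d\ge0$ with $\mathbf I^a\subseteq\mathbf{Dec\,I}^{a+d}$. We prove that it has the following values, where $a$ and $n$ are finite and $n\geq1$.

| Criterion | $a=0$ | $a\ge1$ | Theorems |
|---|---|---|---|
| Explanatory, accurate text | 1 | 0 | 6, 13 |
| Explanatory, at most $n$ omissions | 0 | 1 | 6, 15, 19 |
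| Explanatory, finitely many omissions | 0 | 0 | 14 |
| Explanatory, noisy or imperfect text (at most $n$, or finitely many, errors) | 1 | 1 | 6, 18 |
| Behaviorally correct, accurate text | 1 | 1 | 10, 22 |

The lower bounds for $a=0$ in the first and last rows are the theorems of [1] and [11]. To our knowledge the remaining bounds are new. Thus the separation of [1] disappears as soon as anomalies are allowed, while that of [11] recurs at every finite level. All four possible patterns occur among the explanatory criteria.

Section 3 shows that one anomaly always suffices. Sections 4 and 5 decide when it is needed. Section 6 shows that no bounded cost is achievable by translating conjectures one at a time.

# 2 Preliminaries

## 2.1 Notations

We follow [11, 16]. $\mathbb N$ is the set of natural numbers and $\oplus$ is symmetric difference. $X=^aY$ means $|X\oplus Y|\le a$, and $X=^*Y$ means that $X\oplus Y$ is finite. Unless stated otherwise, $a$ and $c$ are finite. $W_p$ is the r.e. set with grammar $p$, and $W_p^s\subseteq[0,s]$ is the part enumerated by time $s$. The pairing function satisfies $\langle i,t\rangle\ge t$. A set is *gapped* if some nonmember is smaller than some member. The only sets that are not gapped are $\mathbb N$ and the intervals $[0,k)$.

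A *text* $T$ is an infinite sequence over $\mathbb N\cup\{\#\}$, and $T[s]$ is its prefix of length $s$. The letters $\alpha,\beta,\gamma,\sigma,\tau$ denote finite sequences, and $\diamond$ is concatenation. The *content* of a sequence is the set of numbers in it.

## 2.2 Learning Paradigms

A *machine* $\mathbf M$ is a total recursive map from finite sequences to grammars. We write $\mathbf M(T){\downarrow}=p$ if $\mathbf M(T[s])=p$ for almost all $s$.

**Definition 1** [7, 10, 12, 15] Let $a,n\in\mathbb N\cup\{*\}$.

(a) A set $X$ is *accurate* for $L$ if $X=L$, and *$n$-imperfect* for $L$ if $X=^nL$. An $n$-imperfect set is *$n$-noisy* if $X\supseteq L$, and *$n$-incomplete* if $X\subseteq L$. When one of these four kinds is fixed, we call sets of that kind *admissible* for $L$.

(b) $\mathbf M$ *identifies $\mathcal L$ with $a$ anomalies* if $\mathbf M(T){\downarrow}$ and $W_{\mathbf M(T)}=^aL$ whenever $L\in\mathcal L$ and $\mathrm{content}(T)$ is admissible for $L$. The collections of identifiable classes of r.e. languages are, respectively, $\mathbf{TxtEx}^a$, $\mathbf{Im}^n\mathbf{TxtEx}^a$, $\mathbf N^n\mathbf{TxtEx}^a$ and $\mathbf{In}^n\mathbf{TxtEx}^a$.

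(c) $\mathbf M$ $\mathbf{TxtBc}^a$-*identifies* $\mathcal L$ if $W_{\mathbf M(T[s])}=^aL$ for almost all $s$ whenever $\mathrm{content}(T)=L\in\mathcal L$.

**Definition 2** [15] A sequence of grammars $q_0,q_1,\ldots$ is *decisive* if there are no $i<j<k$ with $W_{q_i}=W_{q_k}\ne W_{q_j}$. A machine is *decisive* if its output sequence on every text is decisive.

We fix a recursive list $\mathbf M_0,\mathbf M_1,\ldots$ of machines which contains a slowed-down copy of every machine, with the same first conjecture. Slowing down preserves both success and decisiveness.

**Definition 3** $\sigma$ is *stabilizing* for $\mathbf M$ on $X$ if $\mathrm{content}(\sigma)\subseteq X$ and $\mathbf M(\tau)=\mathbf M(\sigma)$ for all $\tau\supseteq\sigma$ with $\mathrm{content}(\tau)\subseteq X$.

Such a $\sigma$ is also stabilizing on every subset of $X$ that includes its content. We use the locking sequence lemma in the following form.

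**Lemma 4** [3] *Let $\mathbf M$ identify $\mathcal L$ with $a$ anomalies, and let $X$ be admissible for $L\in\mathcal L$. Every sequence with content in $X$ extends to one that is stabilizing on $X$. If $\sigma$ is stabilizing on $X$, then $W_{\mathbf M(\sigma)}=^aL$.*

# 3 One Additional Anomaly Suffices

A grammar which discovers that it is no longer wanted can turn itself into a grammar for a harmless language. This device goes back to Friedberg [9]. It is used in learning theory in [1, 13, 14], and is often called poisoning.

**Definition 5** A family of *sinks* is a uniformly r.e. family of pairwise distinct sets $P_0,P_1,\ldots$ with $[0,k)\subseteq P_k$.

Our explanatory learners number their conjectures consecutively. Conjecture $i$ has an intended r.e. language and a semidecidable condition for being *cancelled*. Its grammar enumerates the intended language until the condition is seen to hold. It then chooses $t$ above everything enumerated so far and enumerates $P_{\langle i,t\rangle}$. Cancelled conjectures with different numbers therefore generate different sinks.

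**Theorem 6** *For every $\mathbf M$ there is a decisive $\mathbf M'$ such that, on every text $T$, if $\mathbf M(T){\downarrow}$ then $\mathbf M'(T){\downarrow}$ and $W_{\mathbf M'(T)}=^1W_{\mathbf M(T)}$.*

**Corollary 7** *For every criterion in Definition 1(b), decisiveness costs at most one anomaly.*

**Proof of Theorem 6.** We use the sinks $P_k=[0,k)$. Intuitively, $\mathbf M'$ changes the conjecture of $\mathbf M$ at one point, so that it appears to differ from all sinks and all earlier conjectures. It cancels the result if the evidence for this is disturbed.

$\mathbf M'$ issues a new conjecture at time $s$ if $s=0$, if $\mathbf M(T[s])\ne\mathbf M(T[s-1])$, or if its current conjecture has been cancelled by time $s$. Suppose conjecture $i$ is issued at time $s$. Put $p_i=\mathbf M(T[s])$. Let $(m_i,x_i)$ be the lexicographically least pair $(m,x)$ with $x<m$ such that
$$(W^s_{p_i}\oplus\{x\})\cap[0,m)$$
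is gapped and differs from $(W^s_{p_j}\oplus\{x_j\})\cap[0,m)$ for every $j<i$ not cancelled by time $s$. Such a pair exists, since any sufficiently large $x$ works with $m=x+1$.

The intended language is $W_{p_i}-\{x_i\}$ if $x_i\in W^s_{p_i}$, and $W_{p_i}\cup\{x_i\}$ otherwise. The conjecture is cancelled when, after time $s$, a number below $m_i$ enters some $W_{p_j}$ with $j\le i$. If it is never cancelled, it generates $W_{p_i}\oplus\{x_i\}$.

**Claim 8** *The conjectures issued on $T$ generate pairwise distinct languages.*

**Proof.** Cancelled conjectures generate distinct sinks. An uncancelled conjecture generates a gapped set, which is not a sink. Two uncancelled conjectures $j<i$ differ below $m_i$. □ (Claim 8)

**Claim 9** *If $\mathbf M(T){\downarrow}=p$, then only finitely many conjectures are issued.*

**Proof.** Suppose not. Then, from some $i_0$ on, every conjecture $i$ has $p_i=p$ and is cancelled by the time the next one is issued. Let $J$ be the finite set of conjectures that are never cancelled.

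Infinitely many of the sets $W_p\oplus\{x\}$ are gapped. Choose one that differs from $W_{p_j}\oplus\{x_j\}$ for all $j\in J$. Choose $m>x$ so that the gap and these differences show below $m$.

For large $i$, when conjecture $i$ is issued, all earlier conjectures outside $J$ have been cancelled, and the sets $W_{p_j}$ for $j\le i_0$ have settled below $m$. Then $m_i\le m$, so conjecture $i$ is never cancelled. This is a contradiction. □ (Claim 9)

The last conjecture is never cancelled, so it generates a set $W_p\oplus\{x\}$. ▮ (Theorem 6)

**Theorem 10** $\mathbf{TxtBc}^a\subseteq\mathbf{Dec\,TxtBc}^{a+1}$.

**Proof.** Let $\mathbf M$ $\mathbf{TxtBc}^a$-identify $\mathcal L$. The new machine first replaces every repeated datum by $\#$. Call the resulting text $T$, let $d_1,d_2,\ldots$ be its data in order, and let $T[s_m]$ be its shortest prefix with $m$ data.

Suppose $T[s]$ has $m$ data. If $m\le1$, the machine conjectures $\emptyset$. Otherwise put
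$$S_m=\{d_1,\ldots,d_{m-1}\},\qquad B_m=(W_{\mathbf M(T[s_m])}\cup S_m)-\{d_m\}.$$
The machine outputs a grammar that enumerates $S_m$, and goes on to enumerate $B_m$ if it finds $t\ge0$ with $|W_{\mathbf M(T[s]\diamond\#^t)}|>m+a$.

Conjectures made with $m\ge2$ data are nonempty and omit $d_m$, while those made with more data contain $d_m$. For fixed $m$ we have $T[s]=T[s_m]\diamond\#^{s-s_m}$. So if the search succeeds for $s$, it succeeds for all earlier times with $m$ data. The machine thus never passes from $S_m$ to a different set $B_m$, and it is decisive.

If the language $L\in\mathcal L$ presented is infinite, the search succeeds for almost all $s$, and $B_m=^{a+1}L$ for almost all $m$. If $L$ is finite with $m\ge2$ elements, the search fails for almost all $s$, and $S_m=^1L$. If $|L|\le1$, then $\emptyset=^1L$. ▮ (Theorem 10)

# 4 Cases in Which Decisiveness Is Free

On accurate or incomplete texts every datum is true, so adding the data to a conjecture creates no errors. A conjecture that has been refuted by a datum then differs from all later ones. We arrange that every abandoned conjecture is either refuted in this way or cancelled.

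**Definition 11** A *test* is a triple $(Z,V,\mathcal A)$, where $Z$ is an explicitly given finite set, $V$ is an r.e. set, and $\mathcal A$ is an r.e. family of finite sets, called *alarms*. A set is *quiet* if it includes no alarm. A set $X\supseteq Z$ *passes* the test if $X$ and $V$ are both quiet. It *passes safely* if $X\cup V$ is quiet.

**Lemma 12** *Consider accurate texts, or $n$-incomplete texts with $n\in\mathbb N\cup\{*\}$. Suppose that a recursive list of tests and a family of sinks have the following properties, where $L$ ranges over $\mathcal L$ and $X$ over the sets admissible for $L$.*

*(i) $X$ safely passes some listed test.*

*(ii) If $X$ passes a listed test $(Z,V,\mathcal A)$, then $V=^aL$.*

*(iii) For each listed test $(Z,V,\mathcal A)$, no sink that includes $Z\cup V$ is quiet.*

*Then a decisive machine identifies $\mathcal L$ with $a$ anomalies.*

**Proof.** The machine begins with a cancelled conjecture and no active test. If no test is active at time $s$, let $D=\mathrm{content}(T[s])$. Among the first $s$ tests, the machine activates the first unused one with $Z\subseteq D$, if there is one. It then issues a conjecture with intended language $V\cup D$, to be cancelled if $V\cup D$ is not quiet. The test is deactivated when the machine discovers that the conjecture is cancelled or that the set of data is not quiet. Between activations the machine repeats its last conjecture.

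By (iii), an uncancelled conjecture does not generate a sink. If it is abandoned, the data include an alarm, and hence a number outside the quiet set $V\cup D$. That number belongs to every later uncancelled conjecture. So all conjectures generate distinct languages.

Let the content $X$ of the text be admissible for $L\in\mathcal L$, and let $X$ safely pass test $k$. If test $k$ is activated, it stays active. As long as it is unused, from some time on only tests numbered at most $k$ can be activated, and test $k$ is available. Hence some test stays active forever, and $X$ passes that test. By (ii), and because $D\subseteq L$, the final conjecture satisfies $V\cup D=^aL$. ▮ (Lemma 12)

In the next three proofs $\mathbf M$ identifies the given class $\mathcal L$. For finite $E$ put
$$\mathcal A(\sigma,E)=\{\mathrm{content}(\tau)\mid\tau\supseteq\sigma,\ \mathrm{content}(\tau)\cap E=\emptyset,\ \mathbf M(\tau)\ne\mathbf M(\sigma)\}.$$
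If $\mathrm{content}(\sigma)\subseteq X-E$, then $X$ includes none of these alarms iff $\sigma$ is stabilizing on $X-E$. We write $\mathrm{sing}(E)$ for $\{\{x\}\mid x\in E\}$. Our lists use finitely much nonuniform information about $\mathcal L$. The language $\mathbb N$ receives separate treatment, as it does in [1].

**Theorem 13** *If $a\ge1$, then $\mathbf{TxtEx}^a=\mathbf{Dec\,TxtEx}^a$.*

**Proof.** Use the sinks $[0,k)$ and the following tests.

1. $(\mathrm{content}(\sigma),\ W_{\mathbf M(\sigma)}-E,\ \mathcal A(\sigma,\emptyset)\cup\mathrm{sing}(E))$, for all $\sigma$ and finite $E$ such that some member of $E$ is below some member of $\mathrm{content}(\sigma)$.
2. $([0,k),\ V,\ \mathrm{sing}(\mathbb N-V))$ with $V=[0,k)\cup\{k+1\}$, for all $k$.
3. If $\mathbb N\in\mathcal L$, the test $(\mathrm{content}(\sigma_0),W_{\mathbf M(\sigma_0)},\emptyset)$, for one fixed $\sigma_0$ stabilizing on $\mathbb N$.

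For (i), suppose first that $L$ is gapped. Choose $y\notin L$ and a stabilizing $\sigma$ on $L$ that contains a number above $y$. With $E=(W_{\mathbf M(\sigma)}-L)\cup\{y\}$ we have $V\subseteq L$, and $L$ safely passes this test of type 1. Otherwise $L$ is some $[0,k)$ or is $\mathbb N$, and it safely passes a test of type 2 or 3.

For (ii), if $L$ passes a test of type 1, then $\sigma$ is stabilizing on $L$ and $E\cap L=\emptyset$, so $V=^aL$. For type 2 we have $[0,k)\subseteq L\subseteq V$, so $V=^1L$. For type 3, $\sigma_0$ is stabilizing on $L$.

For (iii), a sink including $Z\cup V$ meets $E$ in type 1 and contains $k$ in type 2. In type 3, $V$ is infinite and no sink includes it. ▮ (Theorem 13)

The hypothesis $a\ge1$ was used only for type 2. So every class in $\mathbf{TxtEx}^0$ has a decisive learner that is exact except for at most one error on each language $[0,k)$.

**Theorem 14** *For every $a$, $\mathbf{In}^*\mathbf{TxtEx}^a=\mathbf{Dec\,In}^*\mathbf{TxtEx}^a$.*

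**Proof.** The empty set is admissible for every finite language, so the finite members of $\mathcal L$ all lie within $a$ errors of one set. Choose $b$ with $|L|+a\le b$ for all of them. Use the sinks $P_k=[0,b+k]$ and the following tests, in which $E$ is finite and disjoint from $\mathrm{content}(\sigma)$.

1. $(\mathrm{content}(\sigma),\ W_{\mathbf M(\sigma)},\ \mathcal A(\sigma,E)\cup\{\{y\}\})$, where $y\le\max(\mathrm{content}(\sigma)\cup\{b\})$.
2. If $\mathcal L$ has a cofinite member, fix one, $L_0$. For $E\supseteq\mathbb N-L_0$ take $(\mathrm{content}(\sigma),W_{\mathbf M(\sigma)},\mathcal A)$. Here $\mathcal A$ is empty if $\sigma$ is stabilizing on $\mathbb N-E$, and $\mathcal A=\{\emptyset\}$ otherwise. This family is uniformly r.e.

For (i), if $L$ is cofinite, use type 2 with $\mathbb N-E=X\cap L_0$ and $\sigma$ stabilizing on this set. Otherwise take $\sigma$ stabilizing on $X$, and put $V=W_{\mathbf M(\sigma)}$, $E=V-X$ and $y=\min(\mathbb N-(X\cup V))$. If $L$ is finite, then $|X\cup V|\le b$, so $y\le b$. If $L$ is infinite, extend $\sigma$ by a member of $X$ above $y$. Since $(X\cup V)-E=X$, the resulting test of type 1 is passed safely.

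For (ii), in either type $\sigma$ is stabilizing on $X-E$, which is admissible for $L$.

For (iii), in type 1 a sink including $Z$ contains $y$. In type 2, either no set is quiet, or $V=^aL_0$ and no sink includes $V$. ▮ (Theorem 14)

With a bounded number of omissions the learner cannot discard further data. In the exact case there is a substitute for doing so.

**Theorem 15** *If $1\le n<\infty$, then $\mathbf{In}^n\mathbf{TxtEx}^0=\mathbf{Dec\,In}^n\mathbf{TxtEx}^0$.*

**Proof.** Call a set *small* if it has at most $n$ elements. A *frame* is a finite set $C$ together with, for each small $E\subseteq C$, a sequence $\sigma_E$ with content in $C-E$. It is a frame *for $L$* if $C\subseteq L$ and each $\sigma_E$ is stabilizing on $L-E$.

**Claim 16** *Every $L\in\mathcal L$ has a frame.*

**Proof.** For each small $F\subseteq L$ fix $\tau_F$ stabilizing on $L-F$. Let $C_0=\emptyset$, and obtain $C_{i+1}$ by adding to $C_i$ the content of $\tau_F$ for every small $F\subseteq C_i$. Put $C=C_{n+1}$.

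A small $E\subseteq C$ misses $C_{i+1}-C_i$ for some $i\le n$. For $F=E\cap C_i$, the sequence $\tau_F$ then avoids $E$, and so it is stabilizing on $L-E$. Take $\sigma_E=\tau_F$. □ (Claim 16)

At most one member of $\mathcal L$ has fewer than two nonmembers, since the intersection of two such languages is admissible for both. If this language exists and has a nonmember, choose $b$ above that nonmember. Otherwise let $b=0$. Use the sinks $P_k=\mathbb N-\{b+k\}$ and the following tests, in which $E_0$ is any small subset of $C$.

1. For each frame satisfying the r.e. condition that $C\subseteq W_{\mathbf M(\sigma_E)}$ for all $E$, and each $H$ that is a two-element set or a singleton below $b$, the test
$$\Big(C-E_0,\ \ \bigcup_EW_{\mathbf M(\sigma_E)},\ \ \mathrm{sing}(H)\cup\bigcup_E\mathcal A(\sigma_E,E)\Big).$$
2. If $\mathbb N\in\mathcal L$, the tests $(C-E_0,\mathbb N,\emptyset)$, for one fixed frame for $\mathbb N$.

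For (i), take a frame for $L$ and $E_0=C-X$. If $L=\mathbb N$, use the fixed frame and type 2. Otherwise use type 1 with $H$ disjoint from $L$. Then $X\cup V=L$ is quiet.

For (ii), let $X$ pass a test and put $E=C-X$, which is small. In either type, $\sigma_E$ is stabilizing on $X$, so $W_{\mathbf M(\sigma_E)}=L$. In type 2 this gives $L=\mathbb N$. In type 1 it gives $C\subseteq L\subseteq V$. Since $V$ is quiet, so is $L$. Hence every $\sigma_F$ in the frame is stabilizing on the admissible set $L-F$. Every $W_{\mathbf M(\sigma_F)}$ therefore equals $L$, and $V=L$.

For (iii), every sink meets $H$, and no sink includes $\mathbb N$. ▮ (Theorem 15)

# 5 Cases in Which the Additional Anomaly Is Needed

A learner that is allowed anomalies may try to avoid a return by varying its errors. We prevent this with classes of finite variants, of the kind used for the anomaly hierarchy in [7].

**Lemma 17** *Let $\mathbf M$ identify $\mathcal L$ with $a$ anomalies, and let $\sigma$ be stabilizing on $X$. Suppose that $R\subseteq X\cap U$ is infinite and that, for every $a$-element $E\subseteq R$, we have $U-E\in\mathcal L$ and $X-E$ is admissible for $U-E$. Then $W_{\mathbf M(\sigma)}=U$.*

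**Proof.** Put $V=W_{\mathbf M(\sigma)}$. By Lemma 4, $V=^aU-E$ for each such $E$ disjoint from $\mathrm{content}(\sigma)$. In particular $V=^*U$, so we may choose $E$ inside $V$ as well. Then $|V\oplus(U-E)|=|V\oplus U|+a$, and hence $V=U$. ▮ (Lemma 17)

**Theorem 18** *Let $n\ge1$ or $n=*$. For every $a$,*
$$\mathbf N^n\mathbf{TxtEx}^a\ne\mathbf{Dec\,N}^n\mathbf{TxtEx}^a\quad\text{and}\quad\mathbf{Im}^n\mathbf{TxtEx}^a\ne\mathbf{Dec\,Im}^n\mathbf{TxtEx}^a.$$

**Proof.** Let $R$ be the set of even numbers and $\mathcal B=\{R-E\mid E\subseteq R,\ |E|\le a\}$.

*Case 1: $n=*$.* Let $\mathcal L=\mathcal B\cup\{\mathbb N-R\}$. It is identified by conjecturing $R$ or $\mathbb N-R$ according to the parity of the largest datum.

*Case 2: $n$ is finite.* Cut the odd numbers into consecutive blocks $Y_0,Y_1,\ldots$, of size $1$ for noisy texts and of size $n+1$ for imperfect texts. Put
$$L_k=\{2i\mid i<(n+1)k\}\cup Y_k,\qquad\mathcal L=\mathcal B\cup\{L_k\mid k\in\mathbb N\}.$$
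For $k<l$ we have $|L_l-L_k|>n$, and in the imperfect case also $|L_k\oplus L_l|>2n$. So no set is admissible for both $L_k$ and $L_l$. Moreover, a set admissible for $L_k$ meets $Y_k$.

The learner conjectures $L_k$ if the current set of data is admissible for $L_k$, and $R$ if there is no such $k$. It succeeds on each $L_k$. An admissible set for a member of $\mathcal B$ is infinite and meets only finitely many $Y_k$, so there the learner converges to $R$.

In either case, let $\mathbf M$ identify $\mathcal L$ with $a$ anomalies, and take $\alpha$ stabilizing on $R$. In Case 1, extend $\alpha$ to $\beta$ stabilizing on $\mathrm{content}(\alpha)\cup(\mathbb N-R)$. In Case 2, choose $L_k\supseteq\mathrm{content}(\alpha)$ and $y\in Y_k$, and extend $\alpha$ to $\beta$ stabilizing on $(L_k\cap R)\cup\{y\}$. By Lemma 4, $W_{\mathbf M(\beta)}\ne R$.

Finally extend $\beta$ to $\gamma$ stabilizing on $R\cup\mathrm{content}(\beta)$. Lemma 17 gives $W_{\mathbf M(\alpha)}=W_{\mathbf M(\gamma)}=R$, so $\mathbf M$ is not decisive. ▮ (Theorem 18)

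**Theorem 19** *If $a\ge1$ and $1\le n<\infty$, then $\mathbf{In}^n\mathbf{TxtEx}^a\ne\mathbf{Dec\,In}^n\mathbf{TxtEx}^a$.*

**Proof.** Let $R_e=\{\langle e,x\rangle\mid x>n\}$, $Y_e=\{\langle e,x\rangle\mid x\le n\}$ and $U_e=R_e\cup\{\langle e,0\rangle\}$.

If $\mathbf M_e$ has no stabilizing sequence on $R_e$, put $\mathcal L_e=\{R_e\}$. Otherwise let $\alpha_e$ be the one with least code, let $F_e=\mathrm{content}(\alpha_e)\cup Y_e$, and put
$$\mathcal L_e=\{F_e\}\cup\{U_e-E\mid E\subseteq R_e,\ |E|\le a\}.$$
Let $\mathcal L=\bigcup_e\mathcal L_e$.

**Claim 20** $\mathcal L\in\mathbf{In}^n\mathbf{TxtEx}^a$.

**Proof.** Every admissible set is nonempty and reveals $e$. The learner conjectures $U_e$ until a member of $Y_e$ appears. If one appears, then $\alpha_e$ exists, and $F_e$ can be computed in the limit. From then on the learner conjectures its approximation to $F_e$ when that includes the data, and $U_e$ otherwise.

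Every set admissible for $F_e$ meets $Y_e$, so $F_e$ is identified. On the infinite members of $\mathcal L_e$ the learner converges to $U_e$, which has at most $\max(a,1)=a$ errors. □ (Claim 20)

**Claim 21** *No decisive machine identifies $\mathcal L$ with $a$ anomalies.*

**Proof.** Suppose $\mathbf M_e$ identifies $\mathcal L$. By Lemma 4, $\alpha_e$ exists. The set $\mathrm{content}(\alpha_e)\cup\{\langle e,0\rangle\}$ is admissible for $F_e$. Extend $\alpha_e$ to $\beta$ stabilizing on this set, and extend $\beta$ to $\gamma$ stabilizing on $U_e$.

Then $W_{\mathbf M_e(\beta)}$ is finite. Lemma 17, with $X=R_e$ and with $X=U_e$, gives $W_{\mathbf M_e(\alpha_e)}=W_{\mathbf M_e(\gamma)}=U_e$. □ (Claim 21) ▮ (Theorem 19)

A behaviorally correct learner can move its errors forever, so Lemma 17 does not apply to it. Instead we make three of its conjectures use up their errors at places of our choosing. The idea of falsifying a conjecture after it has committed itself is that of the Case–Smith hierarchy theorem [8].

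**Theorem 22** *For every $a$, $\mathbf{TxtBc}^a\ne\mathbf{Dec\,TxtBc}^a$.*

**Proof.** The case $a=0$ is [11, Theorem 23], so let $a\ge1$. Fix $e$ and put
$$R_s=\{\langle e,s,0,x\rangle\mid x\in\mathbb N\},\quad R'_s=\{\langle e,s,1,x\rangle\mid x\in\mathbb N\},\quad z_s=\langle e,s,2,0\rangle.$$
Let $G_s=R_s\cup R'_s\cup\{z_s\}$. Start with $Q_0=\emptyset$ and $\sigma_0$ empty.

*Stage $s$.* Search for $\sigma_s\subseteq\alpha_s\subseteq\beta_s\subseteq\gamma_s$ with $\mathrm{content}(\gamma_s)\subseteq Q_s\cup G_s$, and for $a$-element sets
$$X_s\subseteq R_s\cap W_{\mathbf M_e(\alpha_s)}\cap W_{\mathbf M_e(\gamma_s)},\qquad Y_s\subseteq R'_s\cap W_{\mathbf M_e(\beta_s)},$$
both disjoint from $\mathrm{content}(\gamma_s)$. If they are found, put $Q_{s+1}=Q_s\cup(G_s-(X_s\cup Y_s))$. Let $\sigma_{s+1}$ be $\gamma_s$ followed by $\#$ and the members of $Q_{s+1}$ below $s$. Go to stage $s+1$.

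Let $Q$ be the union of all $Q_s$ that become defined. It is r.e. uniformly in $e$. If every stage ends, put $\mathcal L_e=\{Q\}$. If stage $s$ starts and never ends, let $\mathcal L_e$ consist of the languages
$$Q\cup R_s,\qquad Q\cup F\cup R'_s,\qquad Q\cup F'\cup\{z_s\}\cup R_s,$$
for finite $F\subseteq R_s$ and $F'\subseteq R'_s$. Let $\mathcal L=\bigcup_e\mathcal L_e$.

**Claim 23** $\mathcal L\in\mathbf{TxtBc}^a$.

**Proof.** From a nonempty set $D$ of data, read off $e$ and the largest $s$ such that $D$ meets $G_s$. Conjecture $Q\cup D\cup R'_s$ if $D$ meets $R'_s$ and $z_s\notin D$. Otherwise conjecture $Q\cup D\cup R_s$.

If some stage never ends, these conjectures are eventually exact on each member of $\mathcal L_e$. If every stage ends, each of them is some $Q\cup X_s$ or $Q\cup Y_s$, and so has $a$ errors. □ (Claim 23)

**Claim 24** *If $\mathbf M_e$ $\mathbf{TxtBc}^a$-identifies $\mathcal L_e$, then it is not decisive.*

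**Proof.** Suppose stage $s$ starts and never ends. Inside $Q\cup R_s$, extend $\sigma_s$ to $\alpha$ whose conjecture contains almost all of $R_s$. Inside a language of the second form, extend $\alpha$ to $\beta$ whose conjecture contains almost all of $R'_s$. Inside a language of the third form, extend $\beta$ to $\gamma$ whose conjecture contains almost all of $R_s$. Then the search succeeds, a contradiction.

So every stage ends, and $\bigcup_s\sigma_s$ is a text for $Q$. For large $s$, the conjectures on $\alpha_s$, $\beta_s$ and $\gamma_s$ have at most $a$ errors. The sets $X_s$ and $Y_s$ are disjoint from $Q$ and already account for $a$ errors each. Hence
$$W_{\mathbf M_e(\alpha_s)}=W_{\mathbf M_e(\gamma_s)}=Q\cup X_s\ne Q\cup Y_s=W_{\mathbf M_e(\beta_s)}.$$
□ (Claim 24) ▮ (Theorem 22)

# 6 Repairing Conjectures One at a Time

The machine of Theorem 6 may issue several conjectures for one conjecture of $\mathbf M$, and that of Theorem 10 consults the data. For programs computing functions neither is necessary: setting the value at $0$ of the $k$th conjecture to $k$ makes all conjectures distinct, with one error each. We show that languages admit no such repair with any constant number of errors.

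**Definition 25** A *$c$-translator* is a recursive map $H$ on nonempty finite sequences of grammars such that $W_{H(p_0,\ldots,p_k)}=^cW_{p_k}$ always holds.

**Theorem 26** *For every $c$ and every $c$-translator $H$, there is a recursive sequence $p_0,p_1,\ldots$ such that $H(p_0),H(p_0,p_1),\ldots$ is not decisive.*

It is classical that an acceptable numbering cannot be translated exactly into a one-one numbering such as Friedberg's [9]. The theorem extends this to translations with boundedly many errors.

**Corollary 27** *If $h$ is recursive and $W_{h(e)}=^cW_e$ for all $e$, then $W_{h(e)}=W_{h(e')}$ for some $e\ne e'$.*

Indeed, otherwise $H(p_0,\ldots,p_k)=h(\mathrm{pad}(p_k,k))$, with a one-one padding function, would contradict the theorem.

**Proof of Theorem 26.** We use the following *$c$-game*, played in finite steps.

- The opponent may supply new *rows*. Each row comes with a nonempty finite set, its *seed*, and the seeds are pairwise disjoint.
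- For each row $r$, the opponent enumerates a set $V_r$. We enumerate a set $A_r$, which is initially the seed. We may use only numbers that have already appeared in a seed or in one of the opponent's sets.
- We lose iff infinitely many rows are supplied, $V_r=^cA_r$ for all $r$, and the $V_r$ are pairwise distinct.

The opponent is *passive* if $V_r\subseteq A_r$ for every row at every step. Against a passive opponent, all sets stay inside the union of the seeds.

A *stream* is an infinite sequence of rows handed effectively, one at a time, to a subroutine that then has sole control of them. A stream can be split into infinitely many streams. All subroutines are dovetailed.

**Claim 28** *For every $c$, some recursive strategy $\Pi_c$ wins the $c$-game against every passive opponent.*

**Proof.** $\Pi_0$ enumerates every seed into every $A_r$. Let $c\ge1$ and let $\Pi_{c-1}$ be given. We describe $\Pi_c$, and assume for a contradiction that it loses a play against a passive opponent. Let $U$ be the union of the seeds.

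Intuitively, we make one row imitate another. To remain different, it must withhold a number. We then make it imitate a row that lacks this number, so that it must withhold a second one, and so on. For this we need rows that have accepted a prescribed finite set.

*Procedure Absorb.* The input is a stream $\mathcal S_0$ and a finite set $F=\{z_1,\ldots,z_m\}$ of available numbers, disjoint from the seeds of $\mathcal S_0$. The procedure uses only numbers from $F$ and those seeds. If it is not interrupted, it returns a row $w$ with $F\subseteq V_w$.

It builds streams $\mathcal S_1,\ldots,\mathcal S_m$ simultaneously. A row enters $\mathcal S_i$ with $z_1,\ldots,z_i\in A_r\cap V_r$. Its seed in $\mathcal S_i$ is the current set $A_r-\{z_1,\ldots,z_i\}$.

To build $\mathcal S_i$, split $\mathcal S_{i-1}$ into infinitely many parts. In each part, put $z_i$ into every $A_r$ and play $\Pi_{c-1}$, hiding $z_1,\ldots,z_i$ from that strategy. When $z_i$ appears in $V_r$ for some row $r$ of the part, stop this play, pass $r$ to $\mathcal S_i$, and discard the rest of the part. The new seeds are disjoint, since each lies within the union of the seeds of its own part. The procedure returns the first row of $\mathcal S_m$ and halts.

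Suppose that the procedure runs forever, that $\mathcal S_{i-1}$ is infinite, and that one of its parts is never stopped. All $V_r$ of this part agree on the hidden numbers, and each has an error at $z_i$. So $\Pi_{c-1}$ faces a passive opponent whose sets are distinct and have at most $c-1$ errors, which is impossible. By induction every $\mathcal S_i$ is infinite, so the procedure does return.

*The strategy.* Let $v$ be the first row, and split the other rows into infinitely many spare streams. We run nested levels $l=0,\ldots,c$. Level $l$ is started with a set $X_l=\{x_0,\ldots,x_{l-1}\}$ of numbers currently in $A_v-V_v$, and with an r.e. set $B_l$ such that, at that time,
$$A_v-X_l\subseteq B_l\subseteq U-X_l\quad\text{and}\quad U-B_l\text{ is finite}.\tag{1}$$
Level $0$ has $X_0=\emptyset$ and $B_0=U$. Level $l$ acts as follows.

(a) Let $F$ be the current $A_v-X_l$. From an unused spare stream, keep the rows whose seeds are found to lie in $B_l-F$. By (1), almost all are kept. Apply Absorb to obtain a row $w$, and from now on enumerate $B_l$ into $A_w$.

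(b) Put the current members of $V_w$ into $A_v$. If now $A_v-X_l\subseteq V_v$, wait one step and repeat (b). Otherwise let $x_l$ be the least member of $A_v-X_l$ not yet in $V_v$.

(c) If $l<c$, start level $l+1$ with $X_{l+1}=X_l\cup\{x_l\}$ and $B_{l+1}=V_w-\{x_l\}$. Wait until $x_l$ enters $V_v$. Then stop all levels above $l$ and return to (b).

The enumerations begun in (a) are never stopped. Thus $A_w=B_l$, so $F\subseteq V_w\subseteq B_l$ and $V_w=^cB_l$. While this run of level $l$ lasts, every number that it or a higher level adds to $A_v$ belongs to $V_w$. Hence $A_v-X_l\subseteq V_w$ throughout the run, and (1) holds whenever level $l+1$ is started.

Consider a run of level $l$ that is never stopped. It completes (a), and no member of $X_l$ ever enters $V_v$. Suppose it executes (b) infinitely often. Then $A_v-X_l=V_w$ in the limit. Every member of this set enters $V_v$, for otherwise the least exception would eventually be chosen as $x_l$, and (c) would wait forever. By passivity $V_v=V_w$, although the play was assumed lost.

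So the run eventually waits forever in (c). If $l<c$, it has then started a run of level $l+1$ that is never stopped. Since level $0$ is never stopped, we obtain distinct numbers $x_0,\ldots,x_c$ that remain in $A_v-V_v$. This contradicts $V_v=^cA_v$. □ (Claim 28)

**Claim 29** *For every $c$, some recursive strategy $\Gamma_c$ wins the $c$-game against every opponent.*

**Proof.** Take $\Gamma_0=\Pi_0$. Let $c\ge1$, let $\Gamma_{c-1}$ be given, and again assume that the play described is lost.

Split the rows into infinitely many streams. Play $\Pi_c$ on each stream until one of its rows $r$ has a number $y_r\in V_r-A_r$, and stop that play at once. By Claim 28 this happens in every stream. We obtain a stream of rows $r$ whose current sets $A_r$ are finite and pairwise disjoint, each with a number $y_r\in V_r-A_r$.

Distribute these rows into pools as they arrive. Record for row $r$ the current set $A_r\cup\{y_r\}$. If it is disjoint from the sets recorded for all rows already in pool $*$, put $r$ into pool $*$. Otherwise put $r$ into pool $y_r$.

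Some pool is infinite. Indeed, suppose pool $*$ is finite, and let $G$ be the union of its recorded sets. Every other row has a recorded set meeting $G$, but only finitely many arrive with $A_r$ meeting $G$. So infinitely many rows share one value $y_r\in G$.

We play $\Gamma_{c-1}$ separately in every pool.

- In pool $y$, we present the current sets $A_r$ as seeds and hide $y$ from the $V_r$. The strategy never sees $y$, and so never enumerates it.
- In pool $*$, we present the recorded sets as seeds and follow the strategy, except that $y_r$ is never actually put into $A_r$.

In both cases one error of each row is concealed, and the sets that the strategy sees as the opponent's remain pairwise distinct. So $\Gamma_{c-1}$ loses in an infinite pool, a contradiction. □ (Claim 29)

Now let $H$ be a $c$-translator. By the s-m-n and recursion theorems, there is a recursive sequence $p_0,p_1,\ldots$ with
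$$W_{p_{3r}}=A_r,\qquad W_{p_{3r+1}}=\emptyset,\qquad W_{p_{3r+2}}=\mathbb N,$$
where the $A_r$ are enumerated by $\Gamma_c$ against the following opponent. At step $r$ it supplies row $r$ with seed $\{r\}$, and it enumerates $V_r=W_{H(p_0,\ldots,p_{3r})}$.

Since $V_r=^cA_r$ for all $r$ and $\Gamma_c$ wins, we have $V_r=V_{r'}$ for some $r<r'$. The outputs at positions $3r+1$ and $3r+2$ generate a finite and a cofinite set, so one of them differs from $V_r$. ▮ (Theorem 26)

In Corollary 27 the constant cannot be replaced by a growing recursive bound, however slowly it grows.

**Theorem 30** *Let $g$ be recursive, nondecreasing and unbounded, with $g(0)\ge3$. There is a recursive $h$ such that the sets $W_{h(e)}$ are pairwise distinct and $W_{h(e)}=^{g(e)}W_e$ for all $e$.*

**Proof.** Fix $i$, and let $e_1,\ldots,e_m$ be the indices with $g(e)=i+3$. Put $A_j=(W_{e_j}\cup\{i+j\})-[0,i]$. We enumerate sets $V_j\subseteq A_j$, starting from $V_j=\{i+j\}$. We keep their characteristic vectors on $[i+1,i+m]$ linearly independent over the two-element field.

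Attend to each $j$ infinitely often. If at least two members of $A_j-V_j$ have appeared, let $x,x'$ be the two least. The vectors of
$$V_j\cup\{x\},\qquad V_j\cup\{x'\},\qquad V_j\cup\{x,x'\}$$
sum to the vector of $V_j$. So one of them lies outside the span of the other $m-1$ vectors. Replace $V_j$ by the corresponding set.

In the limit $|A_j-V_j|\le1$, since otherwise the two least missing numbers would eventually be selected. The vectors change only finitely often, so the $V_j$ are distinct. Let $W_{h(e_j)}=V_j\cup\{i\}$. This set has at most $(i+1)+2$ errors, and its minimum distinguishes it from the sets built for other values of $i$. ▮ (Theorem 30)

# 7 Conclusions

We have determined the cost of decisiveness for the criteria of Definition 1 at every finite anomaly level. We briefly mention three further consequences.

First, at level $a=*$ decisiveness is free. For the explanatory criteria this follows from Theorem 6. For $\mathbf{TxtBc}^*$, replace the $s$th conjecture $W$ by $\{s\}\cup\{x\in W\mid x>s\}$.

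Second, our explanatory learners produce a new language whenever they change grammar. The first four rows of the table therefore hold also for strong decisiveness. In particular, the two strict inclusions between strongly decisive, decisive and unrestricted $\mathbf{TxtEx}$-learning [1, 14] both become equalities for every $a\ge1$.

Third, for the vacillatory criteria $\mathbf{TxtFex}_b$ and $\mathbf{TxtFEXT}_b$ of [11] with $b\ge2$, no number of anomalies pays for decisiveness. The argument is essentially that of [4]. Suppose a decisive machine outputs finitely many grammars on a text, and $q$ is the last of them to make its first appearance. Every other grammar output infinitely often occurs both before and after $q$, so it generates $W_q$. A machine that converges to $q$ therefore succeeds equally well. But Case [6] gives a class that is exactly learnable with two final grammars and is not in $\mathbf{TxtEx}^*$.

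We have not determined the cost for memory bounded learners, or for function learning with anomalies.
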